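# A Tapering Approach for Subgroup Fairness without a Minimum Subgroup Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for subgroup fairness usually exclude small groups or discount them by their size. We study the problem with neither concession: the score distribution of every protected group, however rare, must be within Wasserstein distance $\varepsilon$ of that of its complement. Scores lie in $[0,1]$, the learned predictor may randomize and use the sensitive attributes, and its risk must be within a small constant of the best perfectly fair model in a nontrivial class of fixed finite dimension. We prove that, for $0<\varepsilon<1$, a countable complement-closed collection of groups admits a distribution-free guarantee of this kind if and only if its star number is finite. For the marginal groups up to a fixed order $l$ on $q$ binary attributes, we prove that the sample complexity is

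$$\Theta\!\left(q^{\,l\lceil (1-\varepsilon)^2/(4\varepsilon)\rceil}\log q\right)\qquad(q\to\infty)$$

whenever $(1-\varepsilon)^2/(4\varepsilon)$ is not an integer. First-order fairness at tolerance $0.05$ therefore takes $\Theta(q^5\log q)$ observations in the worst case. The upper bound is attained by *tapering*, which blends a model with a lottery in graded steps around the rare groups. If the joint frequencies of the attributes are known, the sample complexity falls to $\Theta(q^l\log q)$ at every such tolerance.

## 1 Introduction

The groups that most need protection from an automated decision are often those with the fewest records. With many sensitive attributes this is the typical situation, since both rare attributes and intersections of common ones produce small groups.

Kim et al. (2026) formulate the goal as *subgroup-subset fairness*. Given a collection $\mathcal W$ of possibly overlapping groups, their supIPM is the largest distance between the score distribution of a group and that of its complement. It treats large and small groups equally. Their bound on its estimation error, however, depends on the size of the smallest group. They therefore keep only *active* groups, meaning those with enough observations, and their experiments show that tiny subgroups do not reliably benefit. Yang et al. (2020) meet the same dependence and remark that it appears to be necessary.

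The disparity of a *given* model on an unobserved group cannot be estimated. A learner has another option: it can assign scores to that group by lottery. For disjoint groups this settles the matter. For overlapping groups it creates a new problem. The lottery unbalances larger groups that contain the rare individuals, and repairing those groups unbalances still larger ones.

This paper determines how far the disturbance travels. Our contributions are the following, in the setting of Section 3.1.

1. We characterize the collections that can be protected with no size condition. They are the collections of finite star number (Theorem 3.1).
2. We find the sample complexity of order-$l$ marginal fairness up to constant factors, against perfectly fair benchmarks and outside a discrete set of tolerances (Theorem 3.2). If each person has at most $r$ of the $q$ attributes, and $r$ exceeds a constant, it is $\Theta(q^l r^{l(J-1)}\log q)$ with $J=\lceil(1-\varepsilon)^2/(4\varepsilon)\rceil$.
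3. We give an algorithm that attains this bound. It trains on the active groups and then applies an inexpensive post-processing step (Theorem 4.1).
4. We show that the factor $r^{l(J-1)}$ disappears when the law of the attributes is known (Theorem 5.1).

## 2 Related Works

Kearns et al. (2018) multiply each disparity by the mass of its group, which makes the sample size logarithmic in the number of groups. Foulds et al. (2020) object that this weakens the protection of minorities. Other guarantees involve the mass or count of the smallest group (Hébert-Johnson et al., 2018; Yang et al., 2020; Kim et al., 2026). Ferrara et al. (2026) concentrate the penalty on statistically significant disparities. Conditional guarantees in multi-group learning also deteriorate with group mass (Tosh and Hsu, 2022; Bergam et al., 2026). Chzhen et al. (2020) give distribution-free bounds for disjoint groups, again in terms of group counts. None of these results bounds the unweighted disparity of arbitrarily rare overlapping groups.

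Several of our tools are known. Randomized post-processing is standard in fair learning (Hardt et al., 2016). The star number comes from active learning (Hanneke and Yang, 2015). The version we use is called non-redundancy in code sparsification (Brakensiek and Guruswami, 2025; Lovett et al., 2026). Our taper is a discrete form of the observation of Coifman and Rochberg (1980) that the logarithm of a maximal function has bounded mean oscillation. The logarithm in our lower bound comes from a sparse-mixture argument in the style of Ingster (1997).

**Our approach.** We let the weight placed on the trained model increase gradually with distance from the rare groups, where distance is measured through overlaps. We then show that no learner can complete this transition in fewer steps.

## 3 Size-free subgroup-subset fairness

### 3.1 Problem setting

Let $(X,S,Y)\sim\mathbb P$, with features $X\in\mathcal X$, sensitive attributes $S\in\mathcal S$ and label $Y\in\{0,1\}$. Write $\mu$ for the law of $S$. A model $f$ maps $(x,s)$ to a possibly random score in $[0,1]$. Its risk is $R(f)=\mathbb E|Y-f(X,S)|$. Let $\mathbb P_f$ be the law of its score, and $\mathbb P_{f,W}$ the law given $S\in W$.

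Let $\mathcal W$ be a nonempty countable collection of measurable subsets of $\mathcal S$. The Wasserstein supIPM is

$$\Delta(f)=\sup_{W\in\mathcal W:\;0<\mu(W)<1}\mathrm W_1(\mathbb P_{f,W},\mathbb P_{f,W^c}).$$

Adding complements does not change $\Delta$, so we assume that $\mathcal W$ is closed under complements. For binary scores, $\Delta$ is the largest demographic parity gap.

The benchmark class $\mathcal F$ consists of deterministic models and contains a constant. We assume that the sets $\{f>t\}$, for $f\in\mathcal F$ and $t\in\mathbb R$, have VC dimension $d<\infty$ and satisfy the usual measurability conditions. We call $\mathcal F$ *nontrivial* if there are $x_0,x_1\in\mathcal X$ and $f^*\in\mathcal F$ with $f^*(x_y,s)=y$ for all $s$ and $y$. Only the lower bounds use this property.

Fix a benchmark level $\delta\ge0$, a tolerance $\varepsilon>0$ and an excess risk $\alpha>0$. The *sample complexity* $n^*$ is the least $n$ for which some learner, given $n$ independent observations from an arbitrary $\mathbb P$, returns with probability at least $2/3$ a model satisfying

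$$\Delta(\hat f)\le\delta+\varepsilon,\qquad R(\hat f)\le\inf_{f\in\mathcal F:\,\Delta(f)\le\delta}R(f)+\alpha. \tag{1}$$

The output need not belong to $\mathcal F$. Nothing is assumed about group masses.

### 3.2 Collections that can be protected

A finite family of sets is *irredundant* if each member has a point that lies in no other member. For a collection $\mathcal A$, define two quantities.

- The *star number* $\mathfrak s(\mathcal A)$ is the supremum of the sizes of its irredundant subfamilies.
- The *overlap number* $\mathfrak b(\mathcal A)$ is the same supremum over irredundant subfamilies that have a common point.

Thus $\mathfrak b(\mathcal A)\le\mathfrak s(\mathcal A)\le|\mathcal A|$. The critical tolerances are

$$\varepsilon_J=\big(\sqrt{J+1}-\sqrt J\big)^2,\qquad J=0,1,2,\dots$$

They decrease from $1$ to $0$ and satisfy $(1-\varepsilon_J)^2=4J\varepsilon_J$. All proofs are in Appendix A.

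**Theorem 3.1.** *Let $\mathcal F$ be nontrivial, let $\delta+\varepsilon<1$, and put $\mathfrak s=\mathfrak s(\mathcal W)$. There is $\alpha_0>0$, depending only on $\delta+\varepsilon$, such that for $0<\alpha\le\alpha_0$,*

$$n^*<\infty\iff\mathfrak s<\infty.$$

*Moreover, if $\varepsilon>\varepsilon_J$, then for all sufficiently large finite $\mathfrak s$,*

$$c\,\mathfrak s\log\mathfrak s\le n^*\le C\,\mathfrak s^{J+1}\log\mathfrak s,$$

*where $c,C>0$ depend only on $(\delta,\varepsilon,\alpha,J,d)$.*

For example, the half-lines with rational endpoints on a continuous attribute have star number $2$, so all of them can be protected at once. The intervals with rational endpoints cannot, although their VC dimension is $2$.

### 3.3 Exact sample complexity of marginal fairness

Let $\mathcal S=\{s\in\{0,1\}^q:\sum_i s_i\le r\}$. The case $r=q$ imposes no restriction. Let $\mathcal W_{q,l}$ consist of the marginal groups $\{s:s_L=a\}$, for $1\le|L|\le l$ and $a\in\{0,1\}^L$, together with their complements. Kim et al. (2026) use marginal groups with $l=2$.

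**Theorem 3.2.** *Let $\mathcal W=\mathcal W_{q,l}$ and $J\ge1$.*

*(a) If $\varepsilon>\varepsilon_J$, then for all $\delta\ge0$, $\alpha>0$, $q\ge2$ and $1\le r\le q$,*

$$n^*\le C\,q^l\,r^{l(J-1)}\log q,$$

*where $C$ depends only on $(l,J,\varepsilon,\alpha,d)$.*

*(b) If $\delta+\varepsilon<\varepsilon_{J-1}$ and $\mathcal F$ is nontrivial, then for $\alpha\le\alpha_0$, $q\ge q_0$ and $2lJ\le r\le q$,*

$$n^*\ge c\,q^l\,r^{l(J-1)}\log q,$$

*where $c,\alpha_0,q_0>0$ depend only on $(l,J,\delta+\varepsilon)$.*

Take $\delta=0$. The bounds then match for every $\varepsilon\in(0,1)$ other than the critical values, with $J=\lceil(1-\varepsilon)^2/(4\varepsilon)\rceil$. Since $\varepsilon_J$ is irrational for $J\ge1$, this covers every rational tolerance.

**Table 1.** Order of $n^*$ for $\delta=0$, $r=q$ and small fixed $\alpha$.

| Tolerance $\varepsilon$ | 0.20 | 0.15 | 0.10 | 0.05 | 0.01 |
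|---|---|---|---|---|---|
| $l=1$ | $q\log q$ | $q^2\log q$ | $q^3\log q$ | $q^5\log q$ | $q^{25}\log q$ |
| $l=2$ | $q^2\log q$ | $q^4\log q$ | $q^6\log q$ | $q^{10}\log q$ | $q^{50}\log q$ |

The lower bound uses only mean scores, so it also holds for mean demographic parity. It holds even when $\mathcal F$ consists of $f^*$ and one constant. The cost therefore does not come from the complexity of the model.

## 4 Tapering Algorithm

### 4.1 A graded lottery

Given a model $f$, a law $\nu$ on $[0,1]$ and a function $a:\mathcal S\to[0,1]$, the *tapered model* returns $f(x,s)$ with probability $a(s)$. Otherwise it returns an independent draw from $\nu$.

Put $\psi=g(f(X,S))-\int g\,d\nu$ for a 1-Lipschitz discriminator $g$. The discrepancy between the tapered model on a group $A$ and $\nu$ is

$$\mathbb E[a\psi\mid A]=\mathbb E[a\mid A]\,\mathbb E[\psi\mid A]+\operatorname{Cov}(a,\psi\mid A).$$

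On an inactive group we control this by making $a$ small. On an active group, training controls the first term, and the second is small if $a$ varies little within the group.

For the extremal binary scores with positive rate $t\le1/2$, tolerance $\varepsilon$ allows a starting weight $\varepsilon/(1-t)$ and increments $\varepsilon/(t(1-t))$. The weight reaches $1$ after $J$ increments when $\varepsilon(t+J)\ge t(1-t)$. This holds for every $t$ exactly when $\varepsilon\ge\varepsilon_J$.

### 4.2 Algorithm: tapered fair learning

Call $\mathcal A\subseteq\mathcal W$ a *base* if every member of $\mathcal W$ is a finite disjoint union of members of $\mathcal A$. The choice $\mathcal A=\mathcal W$ is always allowed. For $\varepsilon>\varepsilon_J$, set

$$\eta=\min\Big\{\frac{\varepsilon-\varepsilon_J}{11},\frac\alpha4,\frac1{11}\Big\},\qquad
\gamma=\frac{\eta^2}{2\mathfrak s(\mathcal A)}\Big(\frac{\eta}{2\mathfrak b(\mathcal A)}\Big)^{J-1}.$$

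Split the data into folds $0,\dots,J-1$ of size $m$. Let $\mu_j$ be the empirical law of $S$ in fold $j$. A group $W$ is *active* if $\mu_0(W)\ge\gamma$.

**Algorithm 1.**

1. **Train.** On fold $0$, find $\tilde f\in\mathcal F$ that minimizes the empirical risk to within $\eta$, subject to an empirical Wasserstein gap of at most $\delta+2\eta$ whenever $W$ and $W^c$ are both active. Let $\nu$ be the empirical law of its scores, and $p$ the mean of $\nu$.
2. **Expand.** Let $U_0$ be the union of the inactive members of $\mathcal A$. For $j=1,\dots,J-1$, let
$$U_j=U_{j-1}\cup\bigcup\{A\in\mathcal A\text{ active}:\ \mu_j(U_{j-1}\mid A)>2\eta\}.$$
Put $U_J=\mathcal S$.
3. **Taper.** With $\delta'=\delta+5\eta$, define
$$t=\min\{\min(p,1-p)+\delta',\tfrac12\},\qquad a_j=\min\Big\{1,\frac{\varepsilon_J(t+j)}{t(1-t)}\Big\}. \tag{2}$$
Set $a(s)=a_j$ for the least $j$ with $s\in U_j$. Return the tapered model $\hat f$ built from $(\tilde f,\nu,a)$.

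Step 1 is the usual constrained problem on active groups. For finite $\mathcal A$, Steps 2 and 3 take $O(Jm|\mathcal A|)$ operations and need no labels or discriminator.

Let $\Pi_{\mathcal W}$ be the shatter function of $\mathcal W$, and put $v(m)=d\log(2m+1)+\log\Pi_{\mathcal W}(2m)$.

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Let $J\ge1$, $\varepsilon>\varepsilon_J$, $\beta\in(0,1)$, and let $\mathcal A$ be a base of finite star number. If*

$$m\ge\frac{C_0\,\mathfrak s(\mathcal A)}{\eta^4}\Big(\frac{2\mathfrak b(\mathcal A)}\eta\Big)^{J-1}\Big(v(m)+\log\frac{2J}\beta\Big),$$

*then, for every $\mathbb P$, the output of Algorithm 1 satisfies (1) and $\mu(a<1)\le\eta^2$ with probability at least $1-\beta$.*

## 5 Additional studies

**Why no learner needs fewer steps.** The hard population has $J$ levels of people with alternating labels. Each group above the bottom contains the whole preceding level and a small part of its own level, in proportions that make the perfect predictor exactly fair.

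The bottom groups are too rare for their composition to be verified. Any fair learner must therefore make errors there. Each higher group must offset the errors of the level below, up to the tolerance. The errors thus shrink only additively from level to level, while the affected mass is multiplied by about $r^l$.

**Known attribute frequencies.** Suppose that a census reveals $\mu$, but nothing about $(X,Y)$. The learner can then give rare individuals attribute-specific lotteries that preserve the balance of the larger groups.

**Theorem 5.1.** *Let $\mathcal W=\mathcal W_{q,l}$ and $2l\le r\le q$. Let $\mathcal F$ be nontrivial, $\varepsilon>0$ and $\delta+\varepsilon<1$. If the learner is given $\mu$, then for every sufficiently small fixed $\alpha>0$ the sample complexity is $\Theta(q^l\log q)$ as $q\to\infty$. The constants depend only on $(l,\delta,\varepsilon,\alpha,d)$.*

## 6 Concluding Remarks

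Rare groups can be kept in a distributional fairness guarantee whenever the collection has finite star number. For marginal fairness, the worst-case cost is the product of a sparsity factor $q^l\log q$ and an overlap factor $r^{l(J-1)}$. A census removes the second factor.

Some cases remain open. We do not determine the exponent at $\varepsilon=\varepsilon_J$. For $\delta>0$, our bounds match only when $\varepsilon$ and $\delta+\varepsilon$ lie between the same two critical values. The constants grow quickly with $J$, and the lower bounds concern worst-case populations. It would be useful to measure how fast the sets $U_j$ grow on real data.

**Ethics Statement.** Tapering secures parity for rare groups by giving their members partly random scores. A small total loss of accuracy can therefore be concentrated on those members. Whether this is acceptable depends on the application.

# Appendix

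## A Theoretical Studies

### A.1 Omitted Definitions and Notations

On $[0,1]$, $\mathrm W_1$ is the supremum of the difference of means over 1-Lipschitz functions. It also equals the $L^1$ distance between survival functions. It is convex in each argument and is bounded by total variation.

We use Sauer's lemma and the following two published results.

**Relative deviations** (Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1). Let $\mathcal C$ be a class of events and $\kappa=(\log\Pi_{\mathcal C}(2m)+\log(8/\beta))/m$. With probability at least $1-\beta$, the empirical law of $m$ independent observations satisfies

$$|\mathbb P_m(E)-\mathbb P(E)|\le2\sqrt{\kappa\,\mathbb P(E)}+4\kappa\qquad\text{for all }E\in\mathcal C. \tag{3}$$

**Set pairs** (Bollobás, 1965). Suppose that $|L_i|\le a$, $|D_i|\le b$, and $L_i\cap D_j=\emptyset$ exactly when $i=j$. Then there are at most $\binom{a+b}{a}$ pairs $(L_i,D_i)$.

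All our lower bounds use one kind of population.

**Definition A.1 (Ladder).** Fix $\tau\in(0,1)$ and put $p=(1-\tau)/2$. Let $(p_j,y_j)=(p,1)$ for even $j$, and $(p_j,y_j)=(1-p,0)$ for odd $j$. Take disjoint nonempty index sets $\mathcal T_0,\dots,\mathcal T_{J-1}$ of sizes $K_0,\dots,K_{J-1}$, and numbers $g_0>0$ and $g_{j+1}=K_jg_j$. A *ladder of height $J$* is a finitely supported $\mathbb P$ with $X=x_Y$ and the following properties.

- **(L1)** $\mathbb P(Y=1)=p$, and $\mathbb P(Y=1\mid S\in W)=p$ for every $W\in\mathcal W$ of positive mass.
- **(L2)** For $T\in\mathcal T_j$ there is an atom $\omega_T$ with label $y_j$ and mass $p_jg_j$. For $T\in\mathcal T_0$ there is also an atom $\omega'_T$ with label $0$ and mass $(1-p)g_0$. All these atoms are distinct.
- **(L3)** Each $T$ has a group $W_T\in\mathcal W$. If $T\in\mathcal T_0$, the atoms in $W_T$ are exactly $\omega_T$ and $\omega'_T$. If $T\in\mathcal T_j$ with $j\ge1$, they are exactly $\omega_T$ and all $\omega_{T'}$ with $T'\in\mathcal T_{j-1}$.

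By (L2) and (L3) alone, for $T\in\mathcal T_j$ the group $W_T$ has mass $g_j$, of which a fraction $p$ has label $1$.

### A.2 Proofs

**Proof of Theorem 4.1.**

*Concentration.* In fold $0$, apply (3) to the events $\{S\in W,\ f>u\}$ and $\{\mathbb I(f>u)\ne Y\}$, for $W\in\mathcal W\cup\{\mathcal S\}$, $f\in\mathcal F$ and $u\in\mathbb R$. In fold $j\ge1$, condition on the earlier folds, which fixes $U_{j-1}$. Then apply (3) to the sets $A$ and $A\cap U_{j-1}$ for $A\in\mathcal A$.

Each class has log shatter function at most $v(m)+\log3$. Use failure probability $\beta/J$ in each fold. For large $C_0$ we have $\kappa\le\gamma\eta^2/512$. The deviation of any such event contained in $\{S\in W\}$ is then at most $\frac\eta4\max\{\mu(W),\gamma/2\}$.

Taking ratios and integrating over $u\in[0,1]$ gives the following, with probability at least $1-\beta$.

- **(E1)** Active groups have mass at least $\gamma/2$. Inactive groups have mass at most $2\gamma$.
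- **(E2)** For all $f\in\mathcal F$, the empirical and true risks differ by at most $\eta$. The empirical and true score laws are within $\eta$ in $\mathrm W_1$, both on $\mathcal S$ and on every active group.
- **(E3)** For active $A\in\mathcal A$ and $1\le j<J$, we have $|\mu_j(U_{j-1}\mid A)-\mu(U_{j-1}\mid A)|\le\eta$.

We work on this event.

*Risk.* Lemma A.2(i) and (E1) give $\mu(U_0)\le2\mathfrak s(\mathcal A)\gamma$. By (E3), every group added at step $j$ has $\mu(U_{j-1}\mid A)>\eta$. Repeated use of Lemma A.2(ii) yields

$$\mu(U_{J-1})\le2\mathfrak s(\mathcal A)\gamma\,(2\mathfrak b(\mathcal A)/\eta)^{J-1}=\eta^2.$$

Lemma A.3 shows that $a_J=1$, so $\mu(a<1)\le\eta^2$. By (E2), every $f\in\mathcal F$ with $\Delta(f)\le\delta$ is feasible in Step 1. The excess risk of $\hat f$ is therefore at most $3\eta+\eta^2\le\alpha$.

*Distance to the lottery.* By (E2), the true gap of $\tilde f$ is at most $\delta+4\eta$ whenever $W$ and $W^c$ are both active.

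Let $A\in\mathcal A$ be active. If $A^c$ is active, convexity gives $\mathrm W_1(\mathbb P_{\tilde f,A},\mathbb P_{\tilde f})\le\delta+4\eta$. If $A^c$ is inactive, this distance is at most $\mu(A^c)\le2\gamma\le\eta$. In both cases,

$$\mathrm W_1(\mathbb P_{\tilde f,A},\nu)\le\delta+5\eta=\delta'.$$

Now take any $A\in\mathcal A$ of positive mass, and let $j$ be least with $A\subseteq U_j$. If $j\ge1$, then $A$ is active. If $j\ge2$, then $A$ was not added at step $j-1$, so (E3) gives $\mu(U_{j-2}\mid A)\le3\eta$. Lemma A.3 therefore gives

$$\mathrm W_1(\mathbb P_{\hat f,A},\nu)\le\varepsilon_J+\delta+8\eta. \tag{4}$$

Since $\mathcal A$ is a base, convexity extends (4) to every $W\in\mathcal W$ of positive mass.

*Distance to the complement.* By symmetry, assume $0<\mu(W)\le1/2$. If $\mu(W)\le\eta$, passing through $\mathbb P_{\hat f}$ and $\mathbb P_{\tilde f}$ gives

$$\mathrm W_1(\mathbb P_{\hat f,W^c},\nu)\le\mu(W)+\eta^2+\eta\le3\eta.$$

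Together with (4), this bounds the gap by $\delta+\varepsilon_J+11\eta\le\delta+\varepsilon$.

If $\mu(W)>\eta$, then $W$ and $W^c$ are both active. Tapering changes each conditional law by at most $\eta^2/\eta$ in total variation. The gap is then at most $\delta+6\eta\le\delta+\varepsilon$. ∎

**Proof of Theorem 3.1.** A set of $k$ points shattered by $\mathcal W$ yields $k$ irredundant groups, namely those that trace its singletons. Hence the VC dimension of $\mathcal W$ is at most $\mathfrak s$, and $v(m)\le(d+\mathfrak s)\log(2m+1)$. Theorem 4.1 with $\mathcal A=\mathcal W$ and $\mathfrak b\le\mathfrak s$ gives the upper bound. It also gives finiteness, since $\varepsilon_J\to0$.

Conversely, take an irredundant family $(W_T)_{T\in\mathcal T_0}$ of size $K_0$, with private points $s_T$. Let $S$ be uniform on these points. Put $\tau=\delta+\varepsilon$, let $Y\sim\mathrm{Bernoulli}((1-\tau)/2)$ be independent of $S$, and let $X=x_Y$.

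This is a ladder of height $1$, with $g_0=1/K_0$ and $g_1=1$. Lemma A.4 gives $n^*\ge cK_0\log K_0$ for large $K_0$. Take $K_0=\mathfrak s$, or let $K_0\to\infty$ if $\mathfrak s=\infty$. ∎

**Proof of Theorem 3.2(a).** Let $\mathcal A$ consist of the groups $\{s_L=a\}$ with $1\le|L|\le l$. It is a base, because the complement of such a group splits according to the first violated coordinate. Also $\mathfrak s(\mathcal A)\le|\mathcal A|\le(2q+1)^l$.

Consider irredundant groups $A_i\in\mathcal A$ with coordinate sets $L_i$, a common point $s^0$, and private points $s^i$. Let $D_i$ be the set of coordinates where $s^i$ and $s^0$ differ, so $|D_i|\le2r$. We have $s^j\in A_i$ exactly when $L_i\cap D_j=\emptyset$. The set-pairs bound gives

$$\mathfrak b(\mathcal A)\le\binom{2r+l}{l}.$$

Finally, $v(m)\le d\log(2m+1)+\log(2|\mathcal A|)$. The condition of Theorem 4.1 with $\beta=1/3$ therefore holds for some $m\le Cq^lr^{l(J-1)}\log q$. ∎

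**Proof of Theorem 3.2(b).** Put $\tau=\delta+\varepsilon$ and $p=(1-\tau)/2$. The hypothesis $\tau<\varepsilon_{J-1}$ gives $p^2>(J-1)\tau$. We build a ladder of height $J$, identifying each $s$ with its support.

*Levels.* Let $k_0=\lfloor q/(2l)\rfloor$, and let $k_j=k=\lfloor r/(2lJ)\rfloor$ for $1\le j<J$. Assign $l$ blocks of $k_j$ coordinates to level $j$, with all blocks disjoint. This uses at most $q/2+r/2\le q$ coordinates.

Let $I_j$ be the union of the blocks of level $j$, and let $I_J=\emptyset$. Let $\mathcal T_j$ consist of the sets that take one coordinate from each block of level $j$, so $K_j=k_j^l$. Choose $g_0$ so that

$$g_J=h:=\frac{p}{2(J+1)(6l)^l}.$$

For $T\in\mathcal T_j$, place $\omega_T$ at $s=T\cup I_{j+1}$. For $T\in\mathcal T_0$, place $\omega_T'$ at $s=T$. Give these atoms the labels and masses in (L2). Each has at most $l+lk\le r$ attributes. The groups $W_T=\{s:s\supseteq T\}$ satisfy (L3).

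*Balancing the other marginals.* For $|L|\le l$, including $L=\emptyset$, let $m_L$ be the sum of $(y-p)\times\text{mass}$ over the atoms above with $s\supseteq L$. Define

$$c_L=-\sum_{L'\supseteq L,\ |L'|\le l}(-1)^{|L'|-|L|}\,m_{L'}.$$

Möbius inversion gives $\sum_{L'\supseteq L,\,|L'|\le l}c_{L'}=-m_L$.

If $c_L>0$, add an atom at $s=L$ with label $1$ and mass $c_L/(1-p)$. If $c_L<0$, add one with label $0$ and mass $|c_L|/p$. For $T\in\bigcup_j\mathcal T_j$ we have $|T|=l$, so $c_T=-m_T=0$. No added atom lies in any $W_T$, and (L2) and (L3) are preserved.

*Total mass.* An atom at $s$ contributes to at most $(|s|+1)^l$ of the numbers $m_L$.

Level $j\le J-2$ has mass at most $g_{j+1}$, and its atoms satisfy $(|s|+1)^l\le(3l)^lK_{j+1}$. It therefore contributes at most $(3l)^lg_{j+2}\le(3l)^lh$ to $\sum_L|m_L|$. The top level has mass at most $h$ and $|s|=l$, and the same is true of the atoms $\omega'_T$ taken together. Hence

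$$\sum_L|c_L|\le2^l\sum_L|m_L|\le(J+1)(6l)^lh=p/2.$$

The added atoms have total mass at most $1/2$. The original atoms have total mass at most $(J+1)h\le1/2$. Put the remaining mass at $s=\emptyset$, with a $\mathrm{Bernoulli}(p)$ label.

Now $\mathbb E[(Y-p)\,\mathbb I(S\supseteq L)]=0$ for all $|L|\le l$. The indicator of each member of $\mathcal W_{q,l}$ is a linear combination of these monomials, so (L1) holds. Since $h$ does not depend on $q$ or $r$, Lemma A.4 gives

$$n^*\ge c\,\frac{\log K_0}{g_0}=\frac ch\,k_0^l\,k^{l(J-1)}\log K_0,$$

which has the claimed order. ∎

**Proof of Theorem 5.1.** For the lower bound, use the preceding ladder with $J=1$. There $\omega_T$ and $\omega'_T$ have the same attributes, so the last assertion of Lemma A.4 applies.

For the upper bound, let $\eta=\min(\varepsilon,\alpha)/4$ and $\gamma=\eta/|\mathcal W|$. Let $U$ be the union of the groups with $\mu(W)<\gamma$. This set is known, and $\mu(U)\le\eta$.

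For $f\in\mathcal F$ and a Markov kernel $\pi$ from $\mathcal S$ to $[0,1]$, let $f_\pi$ use $f$ outside $U$ and a draw from $\pi(s,\cdot)$ on $U$. Estimate its survival function on $W$ by

$$\hat G_W(u)=\frac1{\mu(W)}\Big[\int_{W\cap U}\pi(s,(u,1])\,d\mu(s)+\mathbb P_n(S\in W\setminus U,\ f>u)\Big].$$

This is exact if $0<\mu(W)<\gamma$, since then $W\subseteq U$. If $n\gamma\eta^2\ge C(v(n)+1)$, then (3) bounds its error by $\eta$ for all other $W$ and all $(f,\pi,u)$, with probability at least $2/3$. On the same event, all risks in $\mathcal F$ are estimated to within $\eta$.

Choose $(f,\pi)$ to minimize the empirical risk of $f$ to within $\eta$, subject to

$$\int_0^1|\hat G_W-\hat G_{W^c}|\le\delta+2\eta\qquad\text{whenever }0<\mu(W)<1.$$

Every $f$ with $\Delta(f)\le\delta$ is feasible. Indeed, if $\pi$ is the conditional law of $f$ given $S$, then $f_\pi$ and $f$ have the same group laws.

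The output thus has $\Delta\le\delta+4\eta$ and excess risk at most $3\eta+\mu(U)\le4\eta$. Since $|\mathcal W|\le2(2q+1)^l$, a sample of size $O(q^l\log q)$ suffices. ∎

### A.3 Technical Lemmas

**Lemma A.2 (Covering).** *Let $\mathcal B\subseteq\mathcal A$.*

*(i) If $\mu(A)\le\xi$ for all $A\in\mathcal B$, then $\mu(\bigcup\mathcal B)\le\mathfrak s(\mathcal A)\,\xi$.*

*(ii) If $0<\eta\le1$ and $\mu(A\cap U)\ge\eta\mu(A)$ for all $A\in\mathcal B$, then $\mu(U\cup\bigcup\mathcal B)\le(2\mathfrak b(\mathcal A)/\eta)\,\mu(U)$.*

*Proof.* By continuity of measure, we may assume that $\mathcal B$ is finite. Replace it by a minimal subfamily with the same union. This subfamily is irredundant, which proves (i). It covers each point at most $\mathfrak b(\mathcal A)$ times, so

$$\sum_{A\in\mathcal B}\mu(A)\le\eta^{-1}\sum_{A\in\mathcal B}\mu(A\cap U)\le\eta^{-1}\mathfrak b(\mathcal A)\,\mu(U).$$

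Adding $\mu(U)$ proves (ii). ∎

**Lemma A.3 (Taper).** *Let $\nu$ have mean $p$, let $\delta'>0$ and $\eta'\ge0$, and define $t$ and $a_j$ by (2). Then $a_J=1$.*

*Let $U_0\subseteq\dots\subseteq U_J=\mathcal S$, and let $\hat f$ be obtained from a deterministic $f$ as in Step 3. Suppose that $\mu(A)>0$, and let $j$ be least with $A\subseteq U_j$. Assume that $\mathrm W_1(\mathbb P_{f,A},\nu)\le\delta'$ if $j\ge1$, and that $\mu(U_{j-2}\mid A)\le\eta'$ if $j\ge2$. Then*

$$\mathrm W_1(\mathbb P_{\hat f,A},\nu)\le\varepsilon_J+\delta'+\eta'.$$

*Proof.* The identity $(1-\varepsilon_J)^2=4J\varepsilon_J$ gives

$$\varepsilon_J(t+J)-t(1-t)=\Big(t-\frac{1-\varepsilon_J}2\Big)^2\ge0,$$

so $a_J=1$.

Fix a 1-Lipschitz $g$ and put $\psi=g(f)-\int g\,d\nu$. Write $\mathbb E_A$ for expectation given $S\in A$. It suffices to bound $\mathbb E_A[a\psi]$ from above. The function $z\mapsto\int|z-z'|\,d\nu(z')$ is convex, so it is largest at $0$ or $1$. Therefore

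$$|\psi|\le\max(p,1-p)\le\min\{1,\ 1-t+\delta'\}.$$

If $j=0$, then $a=a_0\le\min\{1,\varepsilon_J/(1-t)\}$ on $A$. This gives $\mathbb E_A[a\psi]\le\varepsilon_J+\delta'$.

If $j\ge1$, put $a'=\max(a,a_{j-1})$. On $A$ we have $a'\in[a_{j-1},a_j]$. Also $a'=a$ outside $U_{j-2}$, where $U_{-1}=\emptyset$. Hence

$$\begin{aligned}
\mathbb E_A[a\psi]&\le\eta'+\mathbb E_A[a']\,\mathbb E_A[\psi]+\mathbb E_A\big[(a'-a_{j-1})(\psi-\mathbb E_A\psi)\big]\\
&\le\eta'+\delta'+(a_j-a_{j-1})\,\mathbb E_A(\psi-\mathbb E_A\psi)_+ .
\end{aligned}$$

Let $Z,Z'$ be independent with law $\mathbb P_{f,A}$ and mean $p_A$. Jensen's inequality and the bound $|z-z'|\le z+z'-2zz'$ on $[0,1]^2$ give

$$\mathbb E_A(\psi-\mathbb E_A\psi)_+=\tfrac12\mathbb E_A|\psi-\mathbb E_A\psi|\le\tfrac12\mathbb E|Z-Z'|\le p_A(1-p_A).$$

Since $|p_A-p|\le\delta'$, we have $\min(p_A,1-p_A)\le t\le1/2$, and so $p_A(1-p_A)\le t(1-t)$. The bound $a_j-a_{j-1}\le\varepsilon_J/(t(1-t))$ completes the proof. ∎

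**Lemma A.4 (Ladders are hard).** *Let $\mathcal F$ be nontrivial, let $\tau=\delta+\varepsilon<1$ and $p=(1-\tau)/2$, and suppose that $\theta:=p^2-(J-1)\tau>0$. There are $c,K_*>0$, depending only on $(\tau,J)$, with the following property. If a ladder of height $J$ exists with*

$$K_0\ge K_*,\qquad\alpha\le\frac{\theta}{8(J+1/g_J)},$$

*then $n^*\ge c\log(K_0)/g_0$. If $\omega_T$ and $\omega'_T$ have the same attributes for every $T\in\mathcal T_0$, the bound also holds for learners that know $\mu$.*

*Proof.* Under the ladder $\mathbb P$, property (L1) gives $\Delta(f^*)=0$, and clearly $R(f^*)=0$. Thus (1) means $\Delta(\hat f)\le\tau$ and $R(\hat f)\le\alpha$.

*Step 1: a successful model gives high scores to many bottom atoms.* Suppose that $\hat f$ satisfies (1) under $\mathbb P$. Its overall mean score is within $\alpha$ of $p$. Its mean on each $W_T$ is therefore within $\tau+\alpha$ of $p$.

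Let $e_j$ be the average, over $T\in\mathcal T_j$, of its expected loss at $\omega_T$. For $j\ge1$, the average of its means on the groups $W_T$, $T\in\mathcal T_j$, equals

$$p+(-1)^{j+1}(p_je_j-p_{j-1}e_{j-1}).$$

Hence $|p_je_j-p_{j-1}e_{j-1}|\le\tau+\alpha$. The top level contributes $g_Jp_{J-1}e_{J-1}$ to the risk, and this is at most $\alpha$. Telescoping gives

$$p\,e_0\le(J-1)(\tau+\alpha)+\alpha/g_J\le p^2-\theta/2.$$

Since $p\le1/2$, we obtain $e_0\le p-\theta$.

Call $T\in\mathcal T_0$ *trusted* if the expected loss at $\omega_T$ is at most $p-\theta/2$. By Markov's inequality, the untrusted fraction is at most $(p-\theta)/(p-\theta/2)\le1-\theta$. So at least $\theta K_0$ indices are trusted. At a trusted atom, the mean score is at least $1-p+\theta/2=p+\tau+\theta/2$.

*Step 2: nearby populations make these scores unfair.* Let $\lambda=\theta/8$. For $z\in\{0,1\}^{\mathcal T_0}$, define $\mathbb P_z$ by changing the masses of $(\omega_T,\omega'_T)$ to $((1-\lambda)g_0,\lambda g_0)$ whenever $z_T=1$. Its total variation distance from $\mathbb P$ is at most $|z|g_0$.

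Suppose that $|z|g_0\le\theta/8$ and that $z_T=1$ for some trusted $T$. Under $\mathbb P_z$, the mean score on $W_T$ is at least $p+\tau+3\theta/8$. The overall mean is at most $p+\alpha+|z|g_0\le p+\theta/4$. The means on $W_T$ and $W_T^c$ then differ by more than $\tau$, so $\hat f$ violates (1) under $\mathbb P_z$.

*Step 3: a sparse random change is undetectable.* Assume that a valid learner exists with $ng_0\le c\log K_0$, where

$$c=\min\Big\{\frac p6,\ \frac{\theta}{1200\log(1/\lambda)}\Big\}.$$

Draw the $z_T$ independently from $\mathrm{Bernoulli}(\rho)$, with $\rho=K_0^{-2/3}$. Then draw the sample from $\mathbb P_z^n$. Let $\mathbb Q$ denote the joint law, including the learner's random choices. All $o(1)$ terms below refer to $K_0\to\infty$ and depend only on $(\tau,J)$.

Let $N_T$ count the observations in $W_T$, for $T\in\mathcal T_0$. Let $\Lambda_T$ be the product of a factor $(1-\lambda)/p$ for each occurrence of $\omega_T$ and a factor $\lambda/(1-p)$ for each occurrence of $\omega'_T$. Then $\lambda^{N_T}\le\Lambda_T\le p^{-N_T}$. The density of the sample under $\mathbb Q$, relative to $\mathbb P^n$, is

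$$D=\prod_{T\in\mathcal T_0}(1-\rho+\rho\Lambda_T).$$

Under $\mathbb P^n$, given the counts, the $\Lambda_T$ are independent with mean $1$ and second moment at most $p^{-N_T}$. So $D$ has conditional mean $1$ and conditional variance at most $e^V-1$, where $V=\rho^2\sum_Tp^{-N_T}$. Since $N_T\sim\mathrm{Binomial}(n,g_0)$,

$$\mathbb EV\le\rho^2K_0\,e^{ng_0/p}\le K_0^{-1/6}.$$

Conditional Chebyshev gives $D\to1$ in probability. Consequently $\mathbb Q(E)\ge\mathbb P^n(E)-o(1)$, uniformly over events $E$ determined by the sample and the learner's choices.

*Step 4: the change hits a trusted group.* Let $E$ be the event that $\hat f$ satisfies (1) under $\mathbb P$ and that $\sum_TN_T\le100\,nK_0g_0$. Validity of the learner, Markov's inequality and Step 3 give

$$\mathbb Q(E)\ge\tfrac23-\tfrac1{100}-o(1).$$

On $E$, at most $\theta K_0/2$ indices have $N_T>200c\log(K_0)/\theta$. By Step 1 and the choice of $c$, at least $\theta K_0/2$ trusted indices therefore satisfy $\Lambda_T\ge K_0^{-1/6}$.

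Given the sample and the learner's choices, the $z_T$ are independent. For each of these trusted indices,

$$\mathbb Q(z_T=1\mid\text{sample})=\frac{\rho\Lambda_T}{1-\rho+\rho\Lambda_T}\ge K_0^{-5/6}.$$

The conditional probability that none of them has $z_T=1$ is at most $\exp(-\theta K_0^{1/6}/2)=o(1)$. Also $\mathbb E_{\mathbb Q}[|z|g_0]=\rho K_0g_0\le\rho$, so $|z|g_0\le\theta/8$ with probability $1-o(1)$.

By Step 2, the learner violates (1) under $\mathbb P_z$ with $\mathbb Q$-probability at least $2/3-1/100-o(1)$. This exceeds $1/3$ for large $K_0$. Some fixed $\mathbb P_z$ therefore contradicts its validity.

Finally, if $\omega_T$ and $\omega'_T$ have the same attributes for every $T\in\mathcal T_0$, then all $\mathbb P_z$ have the same $\mu$. Revealing $\mu$ leaves the argument unchanged. ∎
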